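# The Memory Cost of Classifying Data Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a classifier must be to label every point of $P$ random $D$-dimensional manifolds in $\mathbb R^N$ correctly. A linear readout handles about $N/D$ large manifolds, spending $D$ weights on each. We prove that no classifier keeps this efficiency far beyond that load. Up to logarithmic factors, the number of bits required is $PD\min(1+PD/N,\,D)$. The lower bound assumes nothing about architecture, continuity or margin, and ReLU networks with two hidden layers attain it. In contrast, $O(PD)$ weights suffice for any inverse-polynomial error on sampled points.

## 1 Introduction

A recognition system must give one answer for all appearances of an object, and these appearances form a manifold in feature space. Chung, Cohen, Sompolinsky and Lee [1] imposed a constraint at every point of every manifold, and solved the resulting problem for linear classifiers by a cutting plane method. They tested it on random ellipsoids on both sides of the linear capacity, and proposed hierarchical architectures as the next step.

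This paper determines what such architectures can achieve. For isolated points, the answer is classical. A perceptron stores a number of points proportional to its number of weights [2], and so do multilayer networks, up to logarithms [3, 4]. For large random manifolds, a perceptron needs about $D$ weights per manifold [5]. One might therefore expect $W$ weights to store about $W/D$ manifolds.

We show that this is false. Up to logarithms, the capacity of networks with $W$ weights of logarithmic precision is

$$
P\approx\begin{cases}W/D,& W\le N,\\ \sqrt{WN}/D,& N\le W\le ND^2,\\ W/D^2,& W\ge ND^2.\end{cases}\tag{1}
$$

Thus $k\le D^2$ neurons with $N$ weights each store only about $\sqrt k$ times as many manifolds as one neuron.

The closest lower bounds concern robust memorization. Fitting $P$ worst-case balls in $\mathbb R^N$ requires VC dimension $\Omega(PN)$ [6, 7]; see [8] for recent parameter bounds. Bubeck and Sellke [9] proved that smooth interpolation of $P$ random points requires about $PN$ parameters. These costs are linear in the dimension of the set protected around each example, whereas ours becomes quadratic. As in [9], we bound the success probability of one fixed function and take a union bound. Their concentration argument needs a Lipschitz function, and ours must handle arbitrary ones. We combine Gaussian optimal transport [10], the Alexandrov–Bakelman–Pucci contact argument [11], and an encoding procedure in the spirit of [12].

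Section 2 states the problem and constructs the networks. Section 3 proves the lower bound. Section 4 derives (1) and compares whole manifolds with sampled points.

## 2 Networks that Classify Manifolds

### 2.1 The Classification Problem

Let $X_p=[x_p,U_p]\in\mathbb R^{N\times(D+1)}$, $p=1,\dots,P$, have independent standard Gaussian entries, and set

$$M_p=\{x_p+RU_ps:\ |s|\le1\}.$$

We assume that $D,R\ge1$, that $N\ge2D+2$, and that exactly half of the labels $y_p=\pm1$ are positive. The *load* is $K=PD/N$. A Borel function $f$ *classifies* $M_p$ if $y_pf>0$ on all of $M_p$.

Let $B^*$ be the least value of $\log_2|\mathcal F|$ over families $\mathcal F$, fixed in advance, that contain a classifier of all $P$ manifolds with probability at least $1/2$. Lower bounds on $B^*$ also apply to the $L_q$ ellipsoids of [1] with $q\ge2$ and radii at least $R$, since these contain $M_p$.

The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(NPR)$. A *network* is a ReLU network of fixed depth whose weights and biases are bounded by a fixed, sufficiently large power of $NPR$. We count its nonzero parameters and require the margin $y_pf\ge1$ on $M_p$. With probability $0.99$ the manifolds have polynomially bounded norm, and rounding the parameters to logarithmic precision then preserves the signs. Networks of polynomial size $W$ therefore give a family with $\log_2|\mathcal F|=\tilde O(W)$.

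### 2.2 Elementary Bounds

**Lemma 1.** *With probability at least $0.9$, a network with two hidden layers and $O(PD\min(1+K,D))$ parameters classifies all the manifolds.*

*Proof.* For the first construction, keep the first $n=\min(N,P(D+1))$ coordinates. Split each class into $O(1+K)$ groups of at most $n/(2D+2)$ manifolds. For each positive group $i$ and negative group $j$, solve $w_{ij}^TX_p=(y_p,0,\dots,0)$ for all $p$ in the two groups. There are at most $n$ equations, and the least singular value bound for Gaussian matrices [13] gives polynomially bounded solutions. Then

$$f(x)=2\sum_i\Big[1-\sum_j[-\langle w_{ij},x\rangle]_+\Big]_+-1$$

has margin one. It uses $O((1+K)^2n)=O(PD(1+K))$ parameters.

For the second construction, keep $2D+1$ coordinates. The distance between the affine spans of two manifolds is distributed as $|\mathcal N(0,2)|$. With probability $0.99$, all these distances exceed $\eta=1/(100P^2)$. Let the rows of $A_p$ be an orthonormal basis of the complement of the columns of $U_p$. Then

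$$f(x)=2\sum_{y_p=1}\big[1-\|A_p(x-x_p)\|_1/\eta\big]_+-1$$

has margin one and $O(PD^2)$ parameters. ∎

**Lemma 2.** *If $R^2\ge D$, then $B^*\ge PD-1$.*

*Proof.* There are unit vectors $s_1,\dots,s_D$ with pairwise inner products $-R^{-2}$. The $PD$ points $x_p+RU_ps_i$ are independent and identically distributed, and half carry each label. A fixed function labels them all correctly with probability at most $2^{-PD}$. ∎

## 3 A Lower Bound for Every Classifier

The idea is as follows. Suppose a sphere in $M_p$ lies where the classifier outputs its less frequent label. We show that the sphere must be nearly orthogonal to directions that can be computed from the classifier and one point of the sphere. Each such direction is a coincidence of probability $e^{-\Omega(D)}$. We then slice the manifolds along the directions found so far and repeat.

### 3.1 Parameters and Tools

Take $D$ even, discarding a column if necessary. Let $\ell=C_0\log(NP)$, where $C_0$ is a large absolute constant. The constants $c,C>0$ do not depend on $C_0$. Throughout this section assume

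$$\lambda=\lfloor\min(K,D,R)/\ell^{23}\rfloor\ge1,$$

and put

$$d=D/2,\qquad\sigma=\ell^{-4},\qquad\varepsilon=\ell^{-6}\lambda^{-1/2},\qquad\Lambda=\lambda D\ell^2,\qquad a=1/R.$$

We write $\Pi_V$ for orthogonal projection onto $V$, and $\mathbb B(V)$ for its unit ball.

We use the usual concentration of extreme singular values [13], and two facts about a standard Gaussian vector $g$. Bernstein's inequality states that, except with probability $e^{-u}$,

$$\sum_i\mu_i(g_i^2-1)\ge-2\sqrt u\,\|\mu\|_2-2u\|\mu\|_\infty.\tag{2}$$

Also, for $b\ge1$,

$$\mathbb E|Ag|^{-b}\le(C/\|A\|_F)^b\quad\text{if }\rho:=\|A\|_F^2/\|A\|^2\ge2b.\tag{3}$$

Indeed, concavity of the logarithm gives $\mathbb Ee^{-u|Ag|^2}\le(1+2u\|A\|^2)^{-\rho/2}$. Integrating against $u^{b/2-1}$ reduces (3) to the moments of a $\chi^2_\rho$ variable.

We also use the following form of Brenier's theorem [14, Corollary 5]. Let $\pi$ be a smooth probability density relative to the standard Gaussian measure, bounded above and away from zero. The monotone map from this measure to the Gaussian is $z+\nabla\psi(z)$, where $\psi$ is smooth and $I+\nabla^2\psi\succ0$. Change of variables gives

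$$\log\pi(z)=\log\det(I+\nabla^2\psi)-\langle z,\nabla\psi\rangle-\tfrac12|\nabla\psi|^2.\tag{4}$$

The map is unique and stable under changes of $\pi$ [15, Corollary 5.23], so it depends measurably on the parameters used below.

**Lemma 3.** *For $g\in C^2(S^n)$, let $\Gamma=\{s:|\nabla g|\le1,\ \nabla^2g\preceq I\}$, with spherical derivatives. For uniform $s$,*

$$\mathbb E\big[1_\Gamma\det(I-\nabla^2g)\big]\ge1/(2n+2).$$

*Proof.* For $|y|\le1$, let $s$ maximize $g(s)+\langle y,s\rangle$ and put $\rho=\langle y,s\rangle$. Then $y=\rho s-\nabla g(s)$ and $\nabla^2g(s)\preceq\rho I$, so $s\in\Gamma$. At such points the map $(s,\rho)\mapsto y$ has Jacobian $\det(\rho I-\nabla^2g)\le\det(I-\nabla^2g)$. Apply the area formula, using $|\rho|\le1$ and the fact that the sphere's area is $n+1$ times the ball's volume. ∎

### 3.2 Thin Directions

Call a subspace $V$ *$v$-thin* for a matrix $X$ on a subspace $F$ if

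$$|\langle\xi,Xu\rangle|\le v\sqrt D\,|\xi||u|\qquad(\xi\in V,\ u\in F).$$

If $F$ is omitted, it is the whole domain of $X$.

**Lemma 4.** *Let $V\perp V'$. If $V$ is $v$-thin on $F\cap\ker(\Pi_{V'}X)$, then $V\oplus V'$ contains a subspace of dimension $\dim V$ that is $v$-thin on $F$.*

*Proof.* The orthogonal complement of that kernel in $F$ is $\Pi_FX^TV'$. Hence there is a linear map $\beta:V\to V'$ such that $\Pi_FX^T(\xi-\beta\xi)$ is the projection of $X^T\xi$ onto the kernel. Since $|\xi-\beta\xi|\ge|\xi|$, the vectors $\xi-\beta\xi$ form the required subspace. ∎

Next, we show that a quadratic form of high rank almost always exceeds its mean somewhere on a random subspace.

**Lemma 5.** *Let $H$ be symmetric, with $\phi=\|H\|_F>0$ and $\|H\|^2\le4\phi^2/r$. Let $G$ be standard Gaussian with $n\ge r\ge C$ columns. Then*

$$\Pr\big[G^THG-(\operatorname{tr}H)I\preceq c\sqrt r\,\phi I\big]\le e^{-crn}.$$

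*Proof.* Split the columns into independent blocks of size $4b$, where $b=\lfloor r/100\rfloor$. It suffices to prove the bound $e^{-cr^2}$ for one block. Write it as $[G_1,G_2]$, with $b$ and $3b$ columns. Let $Y$ be its centered quadratic form, let $Z=G_1^THG_2$, and put $y=c_1\sqrt r\,\phi$.

By (2), $\operatorname{tr}Y\ge-4by$ except with probability $e^{-cr^2}$. If also $Y\preceq yI$, then the nuclear norm of $Z$ is at most $\frac12\operatorname{tr}(yI-Y)\le4by$. Thus $\det(ZZ^T)^{1/2}\le(4y)^b$.

This determinant is the product of the volume spanned by the columns of $HG_1$ and the volume spanned by the rows of an independent $b\times3b$ Gaussian matrix. By Gram–Schmidt, each volume is a product of $b$ distances of the conditional form $|Ag|$. In the first product, $\|A\|\le\|H\|$ and $\|A\|_F^2\ge\phi^2-b\|H\|^2\ge\phi^2/2$. In the second, $A$ is a projection of rank at least $2b$. So (3) gives

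$$\mathbb E\det(ZZ^T)^{-b/2}\le\big(C/(\phi\sqrt b)\big)^{b^2}.$$

For small $c_1$, Markov's inequality bounds the remaining probability by $e^{-b^2}$. ∎

We can now analyze the determinant that Lemma 3 will produce.

**Lemma 6.** *Fix a symmetric $H\succ-I$ and a vector $h$, in dimension at most $N$. Let $G$ be standard Gaussian with $n\in[D/3,d]$ columns. Let $\omega\ge0$ be any random variable with $\Pr[\omega>3\sqrt\Lambda]\le e^{-3\Lambda}$. Put*

$$\tau=4\varepsilon\omega|h|,\qquad\theta=\log\det(I+H)-0.3+\tau-\tfrac12|h|^2.$$

*Define $J=\det\big(10(\theta I-G^THG)\big)$ if*

$$\|G\|\le N,\quad\omega\le N,\quad|G^Th|\le0.1,\quad G^THG\preceq\theta I,\tag{5}$$

*and $J=0$ otherwise. There are a subspace $E$ of dimension at most $D/\ell^8$ and a set $\mathcal E$ of pairs $(G,\omega)$, both determined by $(H,h)$, such that:*

1. *$\mathbb E[J1_{\mathcal E}]\le e^{-2\Lambda}$.*
2. *Outside $\mathcal E$, if $J>0$, then $E$ contains an $m$-dimensional $v$-thin subspace for $G$, where $m\ge1$, $N^{-10}\le v\le\sigma$ and $J\le(\ell^2v)^{-md}$.*

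*Proof.* Let $\mu=\max(0,\lambda_{\max}(H))$, with unit top eigenvector $\xi$. Under (5), $\theta\le N\log(1+\mu)+N^2$. Since $H\succeq\mu\xi\xi^T-I$, both $\mu|G^T\xi|^2$ and $\|\theta I-G^THG\|$ are at most $N\log(1+\mu)+2N^2$. In particular, $J\le(40N^2)^n$ when $\mu\le e^N$.

**Case $\mu>e^N$.** Here $J\le\mu^{n/6}$, and $J>0$ forces $|G^T\xi|\le\mu^{-1/3}$. That event has probability at most $\mu^{-n/3}$. Hence $\mathbb EJ\le e^{-Nn/6}\le e^{-2\Lambda}$, and we let $\mathcal E$ be everything.

**Case $N^{30}<\mu\le e^N$.** Here (5) gives $|G^T\xi|\le N^{-10}$. Take $\mathcal E$ empty, $E=\mathbb R\xi$, $m=1$ and $v=N^{-10}$.

**Case $\mu\le N^{30}$.** Order the eigenvalues $\mu_i$ by decreasing magnitude, padded with zeros, and put $r=\lfloor D/\ell^{10}\rfloor$. For some $0\le i\le\ell$,

$$|\mu_{ir+1}|\le N^{-4}\qquad\text{or}\qquad|\mu_{ir+r+1}|\ge|\mu_{ir+1}|/2>0.\tag{6}$$

Call the span of the first $ir$ eigenvectors the *head*, and let $E$ be spanned by the head and $h$. Let $H'$ be the rest of $H$, and define

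$$Y=G^TH'G-(\operatorname{tr}H')I,\qquad\Delta=\theta-\operatorname{tr}H'+0.1.$$

In the eigenbasis, $Y$ is independent of the head rows of $G$. Their kernel $F_0$ has dimension at least $D/4$, and on it (5) gives $Y\preceq(\Delta-0.1)I$.

Let $m$ be the largest dimension of a $\sigma$-thin subspace of the head. Let $\nu_1\ge\nu_2\ge\cdots$ be the positive head eigenvalues. For $j>m$, restrict the first $j$ positive rows to the kernel of the negative head rows. By Lemma 4, at most $m$ singular values of this matrix are at most $\sigma\sqrt D$. So there is a subspace $F_j$ of dimension $j-m$, determined by the head rows, on which the head part of $G^THG$ is at least $\nu_j\sigma^2D$.

We claim that outside an event of probability at most $2De^{-3\Lambda}$, condition (5) implies $\Delta\ge0.05$ and

$$\frac{\operatorname{tr}(Y|_F)}{\dim F}\ge-C\Delta\Big(1+\frac{\Lambda}{r\dim F}\Big)\qquad\text{for }F=F_0\text{ and every }F_j.\tag{7}$$

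In the first alternative of (6), this follows from $\|Y\|\le2N^{-2}$. In the second, $\|H'\|^2\le4\|H'\|_F^2/r$. Lemma 5 on $F_0$ then gives $\Delta\ge0.1+c\sqrt r\,\|H'\|_F$, and (2) with $u=3\Lambda$ gives (7).

Let $\mathcal E$ be this exceptional event together with $\{\omega>3\sqrt\Lambda\}$. The bound $J\le(40N^2)^n$ proves part 1.

Now suppose $J>0$ outside $\mathcal E$. The determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks. Using the blocks $F_0$ and $F_0^\perp$, the arithmetic–geometric mean inequality and (7), we get

$$J\le(C\Delta)^{\dim F_0}(40N^2)^{D/\ell^9}\le(C'\Delta)^d.$$

Taking the trace of $G^THG\preceq\theta I$ on $F_j$ gives $\nu_j\sigma^2D\le C\Delta\big(1+\Lambda/(r(j-m))\big)$. Therefore

$$\sum_{j>m}\nu_j\le\frac{C\Delta}{\sigma^2D}\Big(\frac D{\ell^9}+\frac{\Lambda\ell}r\Big)\le\frac\Delta2.$$

Use $\log(1+\nu_j)\le\ell$ for $j\le m$, and $\log(1+u)\le u$ for the other eigenvalues. The definition of $\Delta$ then yields

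$$0<\Delta\le2(m\ell+\tau-0.2).$$

If $\tau\le m\ell$, then $m\ge1$ and $J\le(Cm\ell)^d\le(\ell^2\sigma)^{-md}$, so we take $v=\sigma$.

Otherwise $\tau>0.2$ and $\Delta\le4\tau$. Since $\tau\le12\varepsilon\sqrt\Lambda\,|h|\le\sigma\sqrt D\,|h|$, the line through $h$ is $v$-thin for $v=\max(0.1\sigma/\tau,N^{-10})$. Finally, $J\le\min(C\tau,40N^2)^d\le(\ell^2v)^{-d}$. ∎

### 3.3 A Probing Game

Let $\mathcal G$ be the event that the following hold.

- **(G1)** $\|X_p\|\le N$ for all $p$.
- **(G2)** For every subspace $V\subset\mathbb R^N$ of dimension at most $\lambda$, all but $P/20$ indices $p$ are *typical* for $V$. This means that $|X_p^T\beta|\le2\sqrt D$ for all unit $\beta\in V$, and that the first $d$ coordinates of $U_p^T\beta$ have norm at least $\sqrt D/2$.

Condition (G1) fails with probability at most $Pe^{-cN^2}$. For fixed $V$ and $p$, the inequalities in (G2) hold with room to spare except with probability $e^{-cD}$. An $N^{-2}$-net of the subspaces has at most $e^{\ell\lambda N}\le e^{PD/\ell}$ members. Hence the probability that (G1) holds and (G2) fails is at most $e^{-cPD}$.

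Fix a classifier, and a compact set $\mathcal A\subset\mathcal G$ of data $X=(X_p)$ that it classifies. We will bound $\Pr[\mathcal A]$. Rescale space by $a$, so that $M_p$ contains $X_pt$ for every unit vector $t\in\mathbb R^{D+1}$ with $t_0=a$.

**Potentials.** As $X$ ranges over $\mathcal A$, the positive and negative manifolds sweep out disjoint compact sets. Choose smooth functions $\chi_+,\chi_-\ge0$ with sum one, each equal to one on its own set.

For a subspace $\Xi$, a point $c\in\Xi$ and a label $y$, consider the slice $c+\Xi^\perp$. Its *potential* is the function $\psi$ of (4) for the density on $\Xi^\perp$ proportional to $1+2\chi_y(c+\cdot)$.

**Probes.** Each manifold carries a subspace $\Xi_p\subset\mathbb R^N$ of recorded directions. It also carries a subspace $T_p\subset\mathbb R^{D+1}$ spanned by at most $\lambda$ orthonormal *probes*. Let $Z=\operatorname{span}(e_0,\dots,e_d)$. Every probe will satisfy $|\Pi_Zt|\le\varepsilon$, so $\|\Pi_{T_p}\Pi_Z\|\le\ell^{-6}$. Define

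$$S_p=(Z+T_p)^\perp,\qquad Z_p=\{w\in\Pi_{T_p^\perp}Z:w_0=0\},\qquad w_p=\frac{a\,\Pi_{T_p^\perp}e_0}{|\Pi_{T_p^\perp}e_0|^2}.$$

Then $\dim Z_p=d$, $\dim S_p=d-\dim T_p$ and $|w_p|\le2a$. Every unit vector in $\operatorname{span}(e_1,\dots,e_d)$ lies within $3\ell^{-6}$ of $Z_p$.

A new probe is $t=w+s$. Here $w$ is uniform on $w_p+(\varepsilon/2)\mathbb B(Z_p)$, and $s$ is uniform on the sphere of radius $\sqrt{1-|w|^2}$ in $S_p$. Thus $|t|=1$, $t_0=a$, $t\perp T_p$ and $|\Pi_Zt|\le\varepsilon$.

Given $\Xi$, a probe determines an instance of Lemma 6:

- $h$ and $H$ are the gradient and Hessian at $z=X_pt$ of the potential for label $y_p$ on the slice through $z$;
- $G$ is $\Pi_{\Xi^\perp}X_p$ restricted to $S_p\cap t^\perp\cap\ker(\Pi_\Xi X_p)$;
- $\omega$ is the norm of the projection of $X_p^Th/|h|$ onto $(T_p+\mathbb Rt)^\perp$, or zero if $h=0$.

**Recording directions.** The operation $\mathrm{Record}(V,F)$ is used with $V\perp\Xi_p$ and $\dim V\le2D/\ell^8$. It draws uniformly an integer $m\in[1,D]$, a power of two $v\in[N^{-10},4\sigma]$, and an $m$-dimensional subspace $V'\subset V$. If $m>\dim V$, the game ends with payoff zero.

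The operation pays $(\ell v)^{-md}$ if $V'$ is $v$-thin for $X_p$ on $F\cap\ker(\Pi_{\Xi_p}X_p)$, and zero otherwise. It then adds $V'$ to $\Xi_p$.

Suppose (G1) holds and $V$ contains an $m$-dimensional subspace that is $v$-thin there, with $N^{-10}\le v\le\sigma$. A uniform subspace of the same dimension lies within $N^{-11}$ of it with probability at least $N^{-Cm\dim V}\ge e^{-mD}$, and is then $2v$-thin. Consequently,

$$\mathbb E[\text{payoff of Record}]\ge(C\ell v)^{-md}.\tag{8}$$

**Algorithm 1: the probing game.**

1. Set all $\Xi_p$ and $T_p$ to zero, and call every manifold active.
2. Draw a uniform ordered pair $(p,q)$ of active manifolds with opposite labels. Put $\Xi=\Xi_p+\Xi_q$ and $\Pi=\Pi_\Xi$.
3. Make one of four moves, chosen uniformly.
   - **(a)** Retire $p$. Pay $e^\Lambda$ if $p$ is not regular, and zero otherwise.
   - **(b)** Run $\mathrm{Record}(\Xi\ominus\Xi_p,\,Z_p)$.
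   - **(c)** Draw a probe $t$. Pay $e^\Lambda J1_{\mathcal E}$ and retire $p$.
   - **(d)** Draw a probe $t$. Run $\mathrm{Record}(E\oplus(\Xi\ominus\Xi_p),\,S_p\cap t^\perp)$.
4. Add any new probe to $T_p$. Retire $p$ if $\dim\Xi_p\ge\lambda$.
5. Stop if at least $P/8$ manifolds are retired. Otherwise return to step 2.

In move (a), $p$ is *regular* if three conditions hold: $\Pi X_p$ has norm at most $3\sqrt\Lambda$ on $T_p^\perp$, it maps $S_p$ onto $\Xi$, and the product of its $\dim\Xi$ singular values on $Z_p$ is at least $e^{-D}$.

The game lasts at most $\lambda P$ steps. Its total payoff is the product of the payoffs of its steps.

### 3.4 Value of the Game

We first show that the game pays very little on random data.

**Lemma 7.** *For each outcome of the game's random choices, the total payoff has expectation at most $e^{-\lambda DP/8}$ over $X$.*

*Proof.* Generate the choices from random variables independent of $X$, and fix those variables. This fixes the pairs, moves, dimensions $m$ and probes, except that the game may end early with payoff zero.

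Condition on all the probed points $X_pt$. They determine all the subspaces $\Xi_p$ and all the pairs $(H,h)$. The restrictions of the $X_p$ to the final spaces $T_p^\perp$ remain independent standard Gaussian matrices. The expectation therefore factors over $p$.

Suppose $p$ is retired by move (a) or (c). Its earlier payoffs multiply to at most $N^{10d\lambda}\le e^{\Lambda/2}$. In move (a), regularity fails with probability at most $e^{-2\Lambda}$. This follows from concentration for the norm, and from Gram–Schmidt and (3), with $b=d/4$, for the product of singular values. In move (c), condition also on $\Pi X_p$. Then $G$ is standard Gaussian, and $\omega$ is zero or the norm of a standard Gaussian vector of dimension at most $D$, so Lemma 6 applies. In both cases the factor of $p$ is at most $e^{-\Lambda/2}\le e^{-\lambda D}$.

For any other $p$, expose its recorded rows in order. At each Record operation, the space $F\cap\ker(\Pi_{\Xi_p}X_p)$ meets the final $T_p^\perp$ in dimension at least $d-3\lambda$. This intersection is determined by earlier rows, and the $m$ new rows are independent standard Gaussians on it. A nonzero payoff requires each of them to have norm at most $v\sqrt D$. The conditional expected payoff is therefore at most

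$$(\ell v)^{-md}(Cv)^{m(d-3\lambda)}\le(C/\ell)^{md}N^{30\lambda m}\le e^{-mD}.$$

So every factor is at most one, and every retired manifold contributes at most $e^{-\lambda D}$. ∎

On correctly classified data, however, every step is at least fair.

**Lemma 8.** *If $X\in\mathcal A$ and fewer than $P/8$ manifolds are retired, the next step has expected payoff at least one.*

*Proof.* At least $9P^2/64$ active pairs have opposite labels, and (G2) excludes at most $P^2/20$ of them. So we can fix a pair in which $p$ is typical for $\Xi_q$ and $q$ is typical for $\Xi_p$. Each order of this pair and each move is chosen with probability at least $e^{-\ell}$.

If either manifold is not regular, move (a) proves the claim. If a $\sigma$-thin line is available to move (b), then (8) proves it. We may therefore assume that both manifolds are regular, and that

$$b_p(\xi):=|\Pi_{Z_p}X_p^T\xi|\ge\sigma\sqrt D\,\operatorname{dist}(\xi,\Xi_p)\qquad(\xi\in\Xi),\tag{9}$$

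and likewise for $q$.

**Step 1: the projections of the two manifolds meet.** Put $c_p=\Pi X_pw_p$ and $O_p=(\varepsilon/8)\,\Pi X_p\mathbb B(Z_p)$. Suppose $c_p+O_p$ and $c_q+O_q$ are disjoint. Then some unit $\xi\in\Xi$ satisfies

$$\varepsilon b/8\le|\langle\xi,c_p\rangle|+|\langle\xi,c_q\rangle|,\qquad b=b_p(\xi)+b_q(\xi).$$

Let $\beta=\Pi_{\Xi_q}\xi$. By (9), $|\xi-\beta|\le b/(\sigma\sqrt D)$, so regularity gives

$$|\Pi_{T_p^\perp}X_p^T(\xi-\beta)|\le3\ell^5\sqrt\lambda\,b.\tag{10}$$

Typicality now gives $|\langle\xi,c_p\rangle|\le2a(2\sqrt D+3\ell^5\sqrt\lambda\,b)$, and the same bound holds for $q$. Since $a\le1/(\lambda\ell^{23})$, we obtain

$$b\le128a\sqrt D/\varepsilon\le128\,\ell^{-17}\sqrt{D/\lambda}.$$

It follows that $|\beta|\ge0.9$, and typicality gives $b_p(\beta)\ge0.4\sqrt D$. By (10), $b\ge b_p(\xi)\ge0.3\sqrt D$, a contradiction.

**Step 2: a probe reaches a slice where its label is in the minority.** By regularity and (G1), $O_p$ and $O_q$ have volume at least $e^{-CD}$ in $\Xi$ and lie in the ball of radius $N$. Recall that $N^{C\dim\Xi}\le e^D$.

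For symmetric convex bodies, $\operatorname{vol}(A\cap(x+B))$ is largest at $x=0$. Integrating over $x$ gives

$$\operatorname{vol}(A\cap B)\ge\operatorname{vol}(A)\operatorname{vol}(B)/\operatorname{vol}(A+B).\tag{11}$$

Translate $O_p\cap O_q$ to the common point from Step 1. This gives a set of volume at least $e^{-CD}$ inside both $c_p+2O_p$ and $c_q+2O_q$.

On each slice, one of $\chi_+,\chi_-$ has Gaussian mean at most $1/2$. Exchanging $p$ and $q$ if necessary, we obtain a set $\mathcal C\subset c_p+2O_p$ of volume at least $e^{-CD}$ on whose slices $\chi_{y_p}$ has mean at most $1/2$.

Write a probe for $p$ as $t=w+s'+s''$. Here $s''\in S''=S_p\cap\ker(\Pi X_p)$, and $s'\in S_p\ominus S''$. The density of $\Pi X_pw$ is at least $e^{-CD}$ on $c_p+3O_p$. Given $w$, the density of $s'$ is at least $e^{-CD}$ on the ball of radius $1/N$.

Apply (11) to $O_p$ and the image of that ball under $\Pi X_p$. It shows that the points $s'$ of the ball with $\Pi X_ps'\in O_p$ have volume at least $e^{-CD}$. For each of them, $\mathcal C-\Pi X_ps'\subset c_p+3O_p$. Hence, with probability at least $e^{-CD}$, the vector $o=w+s'$ satisfies

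$$|o|\le2\varepsilon,\qquad\Pi X_po\in\mathcal C.$$

When $\Xi=0$ there is only one slice, and this conclusion is immediate.

**Step 3: the probe finds a coincidence.** Condition on such an $o$. Then $t=o+\rho s$, where $\rho=\sqrt{1-|o|^2}\ge1/2$ and $s$ is uniform on the unit sphere of $S''$. All the points $z=X_pt$ lie in $M_p$ and in one slice. At these points $\pi\ge3/2$, so (4) gives

$$\langle h,z\rangle\le\log\det(I+H)-0.4-\tfrac12|h|^2.$$

Let $g(s)=10\rho^{-2}\psi\big(\Pi_{\Xi^\perp}X_p(o+\rho s)\big)$. Its spherical derivatives are

$$\nabla g=10\rho^{-1}G^Th,\qquad\nabla^2g=10(G^THG-\theta_0I),\qquad\theta_0=\rho^{-1}\langle h,X_ps\rangle.$$

The vector $s-\rho t$ has norm $|o|$ and is orthogonal to $T_p+\mathbb Rt$. Therefore

$$\theta_0\le\langle h,z\rangle+4\varepsilon\omega|h|\le\theta-0.1.$$

On the set $\Gamma$ of Lemma 3, condition (5) thus holds and $\det(I-\nabla^2g)\le J$. Together with Step 2, this gives $\mathbb E_tJ\ge e^{-CD}$.

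If at least half of this expectation comes from $\mathcal E$, move (c) contributes at least $e^{\Lambda-CD-\ell}\ge1$.

Otherwise, consider a probe outside $\mathcal E$ with $J>0$. Lemma 6 gives a thin subspace of $E$. Lemma 4, with $V'=\Xi\ominus\Xi_p$, turns it into a thin subspace available to move (d). By (8), the expected payoff for this probe is at least

$$(C\ell v)^{-md}\ge(\ell/C)^dJ.$$

So move (d) contributes at least $(\ell/C)^de^{-CD-\ell}\ge1$. ∎

The two lemmas give the lower bound.

**Theorem 9.** *Let $D$ be even and $\lambda=\lfloor\min(K,D,R)/\ell^{23}\rfloor\ge1$. For every Borel function $f$,*

$$\Pr[\mathcal G\text{ holds and }f\text{ classifies all }P\text{ manifolds}]\le e^{-\lambda DP/8}.$$

*Proof.* The event is the complement of a projection of a Borel set, so it is measurable. By inner regularity, it suffices to bound the probability of a compact subset $\mathcal A$. For $X\in\mathcal A$, Lemma 8 and backward induction show that the expected total payoff is at least one. Integrate over $X$, exchange the order of integration, and apply Lemma 7. ∎

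## 4 Consequences

### 4.1 Capacity of Networks

**Theorem 10.** *If $N\ge2D+2$ and $R\ge D$, then*

$$B^*=\tilde\Theta\big(PD\min(1+PD/N,\,D)\big).$$

*The same formula gives the least number of parameters with which networks of any fixed depth, with at least two hidden layers, classify all the manifolds with probability $0.9$.*

*Proof.* Lemma 1 and rounding give the upper bounds. If $\min(K,D)\ge4\ell^{23}$, Theorem 9 and a union bound over $\mathcal F$ give $B^*\ge cPD\min(K,D)/\ell^{23}$. Otherwise Lemma 2 suffices. Rounding transfers the lower bound to networks. ∎

Solving for $P$ gives (1).

### 4.2 Sampled Points and Whole Manifolds

A constant function classifies half of the manifolds. Below the required size, no family does appreciably better.

**Corollary 11.** *Suppose $\min(K,D,R)\ge C\ell^{23}$ and*

$$\log_2|\mathcal F|\le cPD\min(K,D,R)/\ell^{23}.$$

*With probability at least $1-e^{-cD}$, no member of $\mathcal F$ classifies $51\%$ of the manifolds.*

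*Proof.* Such a member classifies $\lceil P/100\rceil$ manifolds of each label. Apply Theorem 9 to each of the at most $2^P$ choices of these manifolds. Each choice has load at least $K/50$. Condition (G1) is needed only once, and the failure probabilities $e^{-cPD}$ for (G2) survive the union bound. ∎

Accuracy on sampled points is much cheaper.

**Proposition 12.** *Fix any distribution on the parameter ball, and an inverse-polynomial $\epsilon_G$. With probability at least $0.99$, a network with $O(PD)$ parameters has error at most $\epsilon_G$ on points sampled from the manifolds.*

*Proof.* Use the coordinates and groups of the first construction in Lemma 1. For each positive group $i$, choose a unit vector $w_i$ orthogonal to all its columns. Put

$$f(x)=2\sum_i\big[1-|\langle w_i,x\rangle|/\eta\big]_+-1,\qquad\eta=\epsilon_G/(100P).$$

This uses $O((1+K)n)=O(PD)$ parameters, and $f\ge1$ on the positive manifolds. At a point of a negative manifold with fixed parameter $s$, each $\langle w_i,x\rangle$ is Gaussian with variance at least one. So $f(x)=-1$ except with probability $P\eta$. Average over $s$ and apply Markov's inequality. ∎

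By Corollary 11, this network errs somewhere on nearly every negative manifold once $\min(K,D,R)$ exceeds a sufficiently large power of $\log(NPR)$.

## 5 Discussion

We have determined, up to logarithms, the memory needed to classify large random manifolds. The cost per manifold is $D$ while a linear readout suffices. It then rises in proportion to the load and saturates at $D^2$. The whole increase comes from requiring correctness at every point, as the semi-infinite formulation of [1] does. Error measured on polynomially many random samples need not reveal it.

The result also gives a reason to seek representations in which manifolds are linearly separable. Within this model, $PD$ independent features and a linear readout are nearly optimal, and no later processing recovers that efficiency from far fewer features. In the middle range of (1), a near-optimal network is built from linear separators between groups of manifolds, each of which is a problem of the kind solved in [1].

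Several questions remain. We have not optimized the power of $\ell$, so the lower bound is asymptotic. For smaller radii we prove a cost of $D\min(K,D,R)$ per manifold up to logarithms, and we do not know whether $R$ can be replaced by $R^2$. Networks with unbounded precision, and curved or correlated manifolds, are not covered.
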